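# Maximal mutual information in changing environments: power-law traps, finite switching rates, and diverging information interference

Claude

*Autonomous unpublished manuscript*

**Abstract.** Particles that share a fluctuating diffusivity become dependent even if they do not interact. For infinitely slow jumps between two values $D_-<D_+$, their mutual information is at most one bit. Here, we ask how large it can be if the diffusivity is any external process confined to $[D_-,D_+]$. For two overdamped particles in traps $x^{2n}$, with integer $n\ge2$, we prove that the supremum is $\frac{n-1}{3n-2}\log(D_+/D_-)$, up to a bounded term. A two-state Markov environment attains this value. Harmonic traps and quasi-static environments allow at most double-logarithmic growth. We then couple two quartic particles through $g\,x_1^2x_2^2/2$, with $g>-1$. For two-state Markov environments whose mean residence times are at least the relaxation time at $D_+$, we find the mutual information to leading order in $\log(D_+/D_-)$. For $g\neq0$, the information interference diverges in a window of switching times, with sign opposite to that of $g$.

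## I. INTRODUCTION

Unobserved environments are a common source of statistical dependencies in biological and soft-matter systems. Before a measured dependency is attributed to an interaction, one should know how much of it the environment alone could have produced. For two degrees of freedom, a natural measure is the mutual information

$$
I=h(x_1)+h(x_2)-h(x_1,x_2), \tag{1}
$$

where $h$ is the differential entropy.

Nicoletti and Busiello studied $I$ for two particles whose common diffusivity jumps between $D_-$ and $D_+$ [1,2]. In the slow-jumps limit, the information due to the environment is at most the entropy $H_{\rm jumps}\le\log2$ of its state, and it reaches this value as $D_-/D_+\to0$. In Ref. [2], they found that a quartic trap typically gives less information than a harmonic one. They also found that quartic couplings generate an interference term, which disappears as $D_-/D_+\to0$.

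Later works treated active baths that exert a common force [3], and linear systems with non-diagonal noise, where intermediate switching rates were simulated [4]. Correlations caused by shared environments are reviewed in Ref. [5], and Ref. [6] bounds collective fluctuations in terms of information about a hidden variable. To our knowledge, the following question has not been addressed: given only the trap and the contrast $D_+/D_-$, how much mutual information can an environment induce?

Here, we answer it up to a bounded term for the non-linear traps $x^{2n}$ of Ref. [2]. For the quartic trap, the answer is $\frac14\log(D_+/D_-)$. The mechanism is the collapse of the distribution onto narrow peaks after a deep quench, described by Patrón, Sánchez-Rey, Trizac, and Prados [7]. We show that random quenches convert this collapse into shared information, and that no other environment does better, apart from a constant.

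Then, we turn to the quartic interactions of Ref. [2] in a two-state environment. For mean residence times no shorter than the relaxation time at $D_+$, we obtain the leading behavior of $I$ at large contrast. It shows that destructive and constructive interference can both grow without bound.

## II. CHANGING ENVIRONMENTS AT FINITE RATES

Consider two particles, $\mathbf x=(x_1,x_2)$, obeying

$$
dx_\mu=-\partial_\mu V(\mathbf x)\,dt+\sqrt{2D(t)}\,dW_\mu , \tag{2}
$$

with independent Wiener processes $W_\mu$. The potential is a homogeneous polynomial of degree $2n\ge4$, positive away from the origin. We choose units in which $D_+$ and the stiffness of the trap equal one, so that the unit of time is the relaxation time at $D_+$. We write

$$
\epsilon=D_-/D_+,\qquad L=\log(1/\epsilon).
$$

An *environment* is any measurable process $D(t)\in[\epsilon,1]$ that is independent of the $W_\mu$. It need not be Markovian or stationary. The particles start in the infinite past and are observed at time zero.

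In the non-interacting case, $V=U(x_1)+U(x_2)$ with $U(x)=x^{2n}/2n$. The quantity $(x-y)[U'(x)-U'(y)]$ is at least a positive multiple of $(x-y)^{2n}$. Hence solutions driven by the same noise merge, uniformly in their starting points, and the position at time zero is well defined. Given the history $\mathcal D=\{D(t)\}_{t\le0}$, the two positions are independent and have the same law $\rho_{\mathcal D}$.

A *two-state environment* is a stationary Markov jump process between a hot state, $D=1$, and a cold state, $D=\epsilon$. Its mean residence times are $T_\pm$, and its occupation probabilities are $\pi_\pm=T_\pm/(T_++T_-)$. The joint process of particles and environment has a unique stationary law. Let $P_\pm$ be the density of $\mathbf x$ given the current state, and $I_\pm$ its mutual information. If $\mathcal L_\pm$ are the Fokker-Planck operators at fixed diffusivity, stationarity reads

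$$
(1-T_\pm\mathcal L_\pm)P_\pm=P_\mp . \tag{3}
$$

Thus, a sample of $P_-$ is obtained by drawing $\mathbf X_0$ from $P_+$ and running the cold dynamics for an independent exponential time $t$ of mean $T_-$. We call $t$ the *age*. The same holds with the two states exchanged.

Below, $c$ and $C$ are positive constants that may depend on $V$, but not on $\epsilon$ or on the environment. We write $f\asymp f'$ if $c\le f/f'\le C$.

## III. MUTUAL INFORMATION: ENTROPY ESTIMATES AND BOUNDS

We first collect some standard facts [8]. For a discrete label $K$ with finite Shannon entropy $H(K)$, the chain rule gives

$$
I-I(x_1;x_2|K)=I(x_1;K)-I(x_1;K|x_2).
$$

Both terms on the right lie in $[0,H(K)]$, and the second is at most $H(K|x_2)$. Therefore,

$$
|I-I(x_1;x_2|K)|\le H(K), \tag{4}
$$

$$
I\ge H(K)-H(K|x_1)-H(K|x_2). \tag{5}
$$

Any random vector in $\mathbb R^d$ obeys the maximum-entropy bound

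$$
h(\mathbf Z)\le d\log\langle|\mathbf Z|\rangle+C . \tag{6}
$$

Finally, along a Fokker-Planck evolution, $\dot h=-\langle\Delta V\rangle+DJ$, where $J=\int|\nabla p|^2/p$ is the Fisher information. Stam's inequality [9] states that $J\ge d/\mathcal E$, where $\mathcal E=e^{2h/d}/(2\pi e)$ is the entropy power. Hence,

$$
\dot{\mathcal E}\ge-\tfrac2d\langle\Delta V\rangle\,\mathcal E+2D . \tag{7}
$$

**Lemma.** *Start Eq. (2) from any point and run it for a time $t$ with $D\le\bar D$. Let $\lambda=\min\{t,\bar D^{-(n-1)/n}\}$. For each integer $k\ge1$,*

$$
\langle|\mathbf x|^{2k}\rangle\le C_k\,\lambda^{-k/(n-1)} . \tag{8}
$$

*If $D=\bar D$ throughout, then also*

$$
h(\mathbf x)\ge\log(\bar D\lambda)-C. \tag{9}
$$

*Proof.* Let $m_k=\langle|\mathbf x|^{2k}\rangle$. By homogeneity, $\mathbf x\cdot\nabla V\ge c|\mathbf x|^{2n}$. Itô's formula and Jensen's inequality give

$$
\dot m_k\le-c\,m_k^{1+(n-1)/k}+C\bar D\,m_k^{1-1/k}.
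$$

When $m_k$ exceeds a large multiple of $\bar D^{k/n}$, the second term is at most half the size of the first. Integration gives $m_k\le C_k(t^{-k/(n-1)}+\bar D^{k/n})$, which implies Eq. (8).

Taking $k=n-1$, we have $|\langle\Delta V\rangle|\le C/\lambda$ during $[t-\lambda/2,t]$. Integrating Eq. (7) over this interval, with $d=2$, gives $\mathcal E\ge c\bar D\lambda$. ∎

In a two-state environment, Eq. (8) applied to the last unit of time gives $\langle|\mathbf x|^2\rangle_{P_\pm}\le C$. If $T_+\ge1$, Eqs. (3) and (9), together with the concavity of $h$, also give

$$
h(P_+)\ge\langle\log\min\{t,1\}\rangle-C\ge-C .
$$

The Kullback-Leibler divergence of $P_+$ from the standard Gaussian $\mathcal G$ on $\mathbb R^2$ is therefore bounded. Since $\mathcal G$ is a product law, this bounds $I_+$. Using also the Gibbs variational inequality, we obtain, for every $f\ge0$,

$$
I_+\le C,\qquad \langle f\rangle_{P_+}\le C+\log\langle e^f\rangle_{\mathcal G}. \tag{10}
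$$

Eq. (4), with $K$ the current state, then shows that

$$
|I-\pi_-I_-|\le C\qquad(T_+\ge1). \tag{11}
$$

Any unbounded contribution thus comes from the cold periods.

## IV. MAXIMAL ENVIRONMENTAL INFORMATION WITH NON-LINEAR RELAXATION

We begin with non-interacting particles. Define

$$
\gamma=\frac{n-1}{3n-2},\qquad u(x)=\frac{|x|^{-(2n-2)}}{2n-2}.
$$

Without noise, $\dot u=1$, so each particle is a clock that measures the time since the last quench. Heuristically, its initial position causes an error of order one, and the cold noise adds an error of order $(\epsilon\,t^{1/\gamma})^{1/2}$. The two clocks should then agree on about $\epsilon^{-\gamma}$ distinct readings. We now prove that this count is correct and cannot be improved.

**Theorem 1.** *Let $V=U(x_1)+U(x_2)$ with integer $n\ge2$. There is a constant $C$, depending only on $n$, such that every environment satisfies*

$$
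I\le I(x_1;\mathcal D)\le\gamma L+C . \tag{12}
$$

*The two-state environment with $T_+=1$ and $T_-=\epsilon^{-\gamma}$ satisfies*

$$
I\ge\gamma L-C . \tag{13}
$$

### A. Bound for arbitrary environments

The first inequality in Eq. (12) is data processing. For any fixed density $q$, we have $I(x_1;\mathcal D)\le\langle\mathrm{KL}(\rho_{\mathcal D}\|q)\rangle$ [8]. It is thus enough to find one $q$ such that, for every history,

$$
\mathrm{KL}(\rho_{\mathcal D}\|q)\le\gamma L+C. \tag{14}
$$

Take first a piecewise constant history, and start one particle at a finite time from a standard Gaussian. Let $\rho$ be its law, and set

$$
m=\langle x^2\rangle,\qquad Q=\mathcal E/m\le1 .
$$

Initially $m=Q=1$. A small $Q$ means that $\rho$ is concentrated on a set much narrower than its overall scale. Since $\dot m=-2\langle x^{2n}\rangle+2D\le-2m^n+2$, we always have $m\le1$. For any real $\alpha$, Eq. (7) with $d=1$ gives

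$$
\frac{d}{dt}\log(Qm^\alpha)\ge
2(1-\alpha)\frac{\langle x^{2n}\rangle}{m}-2(2n-1)\langle x^{2n-2}\rangle
+\frac{2D}{m}\left(\frac1Q-1+\alpha\right). \tag{15}
$$

We use two values of $\alpha$.

First, let $\alpha=-(2n-2)$. Since $\langle x^{2n}\rangle\ge m\langle x^{2n-2}\rangle$, the first two terms have a non-negative sum. If $Qm^{\alpha}<1/(2n-1)$, then $Q<1/(2n-1)$, and the last term is positive. So $Qm^\alpha$ increases whenever it lies below this threshold. It starts above the threshold, and therefore

$$
Q\ge\frac{m^{2n-2}}{2n-1} \tag{16}
$$

at all times. In words, a distribution can only become sharp by becoming small.

Second, let $\alpha=1/2$ and $B=Qm^{1/2}$. Pointwise, $x^{2n}/m-2(2n-1)x^{2n-2}\ge-Cm^{n-1}$. Using $D\ge\epsilon$ and $2/Q-1\ge1/Q$, we find

$$
\frac{d}{dt}\log B\ge-Cm^{n-1}+\frac{\epsilon}{Qm}.
$$

Thus $B$ increases whenever $Qm^n<c\epsilon$. By Eq. (16), $m^{2n-3/2}\le CB$, so that

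$$
Qm^n=Bm^{n-1/2}\le C\,B^{(3n-2)/(2n-3/2)} .
$$

Set $m_*=\epsilon^{1/(3n-2)}$. It follows that $B$ increases whenever $B<c\,m_*^{2n-3/2}$, for a small enough $c<1$. Since $B=1$ initially,

$$
Q\ge c\,m_*^{2n-2}\,(m_*/m)^{1/2} \tag{17}
$$

at all times. Hence a distribution that is too small is blurred by the residual noise.

We apply Eq. (16) for $m\ge m_*$ and Eq. (17) for $m\le m_*$. Since $m_*^{n-1}=\epsilon^\gamma$, they combine into

$$
-\tfrac12\log Q\le\gamma L-\tfrac14\left|\log(m/m_*)\right|+C. \tag{18}
$$

Now let $q=\sum_{k\in\mathbb Z}w_k\,\mathcal N(0,v_k)$, with $v_k=m_*e^k$ and normalized weights $w_k\propto e^{-|k|/4}$. Choose $k$ with $|\log(m/v_k)|\le1/2$. Then

$$
\mathrm{KL}(\rho\|q)\le-\log w_k-\tfrac12\log Q+\tfrac12\left(\frac m{v_k}-1-\log\frac m{v_k}\right).
$$

The last term is bounded, and $-\log w_k\le\frac14|\log(m/m_*)|+C$. Eq. (18) therefore gives $\mathrm{KL}(\rho\|q)\le\gamma L+C$.

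It remains to remove the restrictions on the history. On a finite interval, approximate $\sqrt D$ in mean square by step functions $\sqrt{D_j}$ with values in $[\sqrt\epsilon,1]$. By Itô's formula and the convexity of $U$, the final positions differ in mean square by at most $2\int(\sqrt{D_j}-\sqrt D)^2dt$. We then send the starting time to $-\infty$. The laws converge weakly in both steps, and $\mathrm{KL}(\cdot\|q)$ is weakly lower semicontinuous. This proves Eq. (14), and hence Eq. (12). ∎

### B. Saturation with two environmental states

Let $T_+=1$ and $T:=T_-=\epsilon^{-\gamma}$. Sample $P_-$ as in Eq. (3), and let $K=\lfloor t\rfloor$ be the integer part of the age. Each value of $K$ has probability at most $1/T$, so $H(K)\ge\log T$. We will show that

$$
H(K|x_\mu)\le C. \tag{19}
$$

Eq. (5) then gives $I_-\ge\log T-C$. Since $\pi_-=T/(T+1)$, Eq. (11) gives Eq. (13).

Consider one particle, with initial position $x_0$ and final position $x$. Let $\bar x$ be the position it would reach without noise. With $u_0=u(x_0)$, we have $\bar u:=u(\bar x)=u_0+t$. Eq. (10) with $f=\log(1+|x_\mu|^{-1/2})$, followed by Markov's inequality, yields

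$$
\langle\log(1+u_0)\rangle\le C,\qquad \Pr(u_0>T)\le\frac{C}{\log(1+T)}. \tag{20}
$$

By Itô's formula and convexity, $\langle(x-\bar x)^2\,|\,x_0,t\rangle\le2\epsilon t$. Moreover, $\bar x^{-2}\asymp\bar u^{1/(n-1)}$ and $\epsilon=T^{-2-n/(n-1)}$. The relative error $R=|x-\bar x|/|\bar x|$ therefore satisfies

$$
\langle R^2\,|\,x_0,t\rangle\le C\,T^{-2}(\bar u/T)^{n/(n-1)} . \tag{21}
$$

Let $\Omega$ be the event that $u_0\le T$ and $R\le1/2$. When $u_0\le T$, we have $\bar u/T\le1+t/T$, and all moments of $t/T$ are bounded. Eqs. (20) and (21) then give

$$
\Pr(\Omega^c)\le\frac{C}{\log(1+T)},\qquad\langle R^2\bar u^2\,\mathbf 1_\Omega\rangle\le C .
$$

We estimate the age by $\hat t=\min\{u(x),T^2\}$. On $\Omega$, the mean value theorem gives $|u(x)-\bar u|\le CR\bar u$, so

$$
\log(1+|t-\hat t|)\le\log(1+u_0)+CR\bar u+\max\{t-T^2,0\}.
$$

On $\Omega^c$, we use instead

$$
\log(1+|t-\hat t|)\le\log(1+T^2)+t/T^2 .
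$$

Both contributions have bounded averages. Hence the integer $Z=K-\lfloor\hat t\rfloor$ satisfies $\langle\log(1+|Z|)\rangle\le C$. Comparing its law with weights proportional to $(1+|z|)^{-2}$ gives $H(Z)\le C$. Since $\hat t$ is a function of $x$, we have $H(K|x)\le H(Z)$. This proves Eq. (19) and completes Theorem 1. ∎

### C. Linear traps, quasi-static environments, and many particles

In a harmonic trap, $\rho_{\mathcal D}$ is Gaussian, so $Q=1$ and $m\in[\epsilon,1]$. In a quasi-static environment with any number of states, $\rho_{\mathcal D}$ is a Boltzmann distribution, so $Q$ is a constant and $m\propto D^{1/n}$. In both cases $\log m$ lies in an interval of length at most $L$. Taking for $q$ a uniform mixture of at most $L+2$ Gaussians gives

$$
I\le\log(1+L)+C . \tag{22}
$$

Among these traps, growth linear in $L$ therefore needs both non-linearity and a lag behind the environment. At large contrast, the quartic trap can hold far more environmental information than the harmonic one. This reverses the ordering seen for slow jumps [2].

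Theorem 1 also extends to $N\ge2$ non-interacting particles. Their total correlation is

$$
I_N=\sum_{k=2}^N I(x_k;x_1,\dots,x_{k-1}).
$$

Each term lies between $I$ and $I(x_1;\mathcal D)$. Hence the supremum of $I_N/(N-1)$ over environments is $\gamma L+O(1)$, uniformly in $N$.

## V. FINITE-RATE INFORMATION WITH QUARTIC INTERACTIONS

We now consider the potential

$$
V_g=\frac{x_1^4+x_2^4}{4}+g\,\frac{x_1^2x_2^2}{2},\qquad g>-1. \tag{23}
$$

The single-well model of Ref. [2] corresponds to $g>0$, with the sign of the coupling that matches its marginal distributions. Rotating a coupling of strength $\tilde g>0$ by $\pi/4$ turns it into $\tilde g(x_1^2-x_2^2)^2/8$. The rotated model of Ref. [2] is thus a constant multiple of $V_g$, with $g=-\tilde g/(2+\tilde g)$.

**Theorem 2.** *Fix $g>-1$, and define*

$$
\kappa=\max\left\{0,\frac{1-g}{1+g}\right\},\qquad
\ell_g(T)=\max\left\{0,\ \min\left[\kappa\log T,\ \frac L2-\log T\right]\right\}.
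$$

*For two-state environments, as $\epsilon\to0$ and uniformly in $T_+,T_-\ge1$,*

$$
I=\pi_-\,\ell_g(T_-)+o(L). \tag{24}
$$

*In particular, the supremum of $I$ over these environments is $\frac14\max\{0,1-g\}\,L+o(L)$.*

For $g<1$, the maximum of $\ell_g$ lies at $T_-=\epsilon^{-(1+g)/4}$, and $T_+=1$ then gives $\pi_-\to1$. So the last statement follows from Eq. (24). By Eq. (11), it remains to show that $I_-=\ell_g(T)+o(L)$, where $T=T_-$.

### A. Typical cold periods

Fix $0<\delta<1/6$. From now on, constants may also depend on $\delta$. Write

$$
S=|\mathbf x|^2,\qquad M=x_1^2-x_2^2,\qquad\Pi=x_1x_2,
$$

and let $\mathcal K$ be the set where

$$
S\le1/\eta,\qquad|M|\ge\eta,\qquad|\Pi|\ge\eta,\qquad P_+(\mathbf x)\le1/\eta .
$$

For any set $E$, Eq. (10) with $e^f=1+\mathbf 1_E/\mathcal G(E)$ gives $P_+(E)\le C/\log[1+1/\mathcal G(E)]$. With $e^f=1+P_+$, it gives $\langle\log(1+P_+)\rangle_{P_+}\le C$. We can therefore choose $\eta>0$, depending only on $\delta$ and $g$, such that $P_+(\mathcal K)\ge1-\delta$.

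Sample $P_-$ as in Eq. (3). Let $G$ be the event that $\mathbf X_0\in\mathcal K$ and $\delta\le t/T\le1/\delta$. Its complement has probability $b\le3\delta$. Given $G$, the variables $\mathbf X_0$ and $t/T$ are independent and have bounded densities. We will prove that

$$
|I_G-\ell_g(T)|\le C, \tag{25}
$$

where $I_G$ is the mutual information conditioned on $G$.

This estimate implies the theorem. Given $G^c$, the second moment of $\mathbf x$ is at most $C/b$. Eqs. (6) and (9) then give

$$
0\le b\,I_{G^c}\le b\log(C/b)+bL+\langle|\log\min\{t,1\}|\rangle+C\le3\delta L+C .
$$

By Eq. (4) and $\ell_g\le L/2$, we obtain $|I_--\ell_g(T)|\le5\delta L+C$. We divide by $L$, let $\epsilon\to0$, and then let $\delta\to0$.

To prove Eq. (25), we condition on $G$ throughout and set $\sigma=\sqrt\epsilon\,T$. If $\sigma\ge1$, the Lemma applies with $\lambda\asymp\epsilon^{-1/2}$. It gives $\langle|\mathbf x|^2\rangle\le C\sqrt\epsilon$ and $h(\mathbf x)\ge\log\sqrt\epsilon-C$. Hence $I_G\le C$, in agreement with $\ell_g=0$. In the rest of the proof, $\sigma<1$.

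### B. Noiseless relaxation

Let $\bar{\mathbf x}(s)$ be the noiseless trajectory starting at $\mathbf X_0$. Along it,

$$
\frac{d}{ds}\frac1S=\frac{8V_g}{S^2}\asymp1,\qquad
\dot M=-2SM,\qquad\dot\Pi=-(1+g)S\,\Pi . \tag{26}
$$

The first relation gives $S\asymp1/(1+s)$. The other two, together with $S^2=M^2+4\Pi^2$, give a conserved quantity $A$ and an exponent $\beta$:

$$
\begin{aligned}
g\le1:&\quad\beta=\frac{1-g}{1+g},\quad A=\frac{M}{|\Pi|^{1+\beta}},\quad|\Pi|\asymp S,\quad|M|\asymp S^{1+\beta};\\
g>1:&\quad\beta=\frac{g-1}{2},\quad A=\frac{\Pi}{|M|^{1+\beta}},\quad|M|\asymp S,\quad|\Pi|\asymp S^{1+\beta}.
\end{aligned} \tag{27}
$$

Trajectories thus align with a diagonal if $g<1$, and with an axis if $g>1$.

We rescale the noisy and noiseless endpoints as $\mathbf Y=\sqrt T\,\mathbf x(t)$ and $\bar{\mathbf Y}=\sqrt T\,\bar{\mathbf x}(t)$. This leaves the mutual information unchanged. At $\bar{\mathbf Y}$, both the norm and the denominator of $A$ are of order one. By homogeneity, $A(\bar{\mathbf Y})=T^{-\beta}A(\mathbf X_0)$.

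Away from the origin, $(M,\Pi)$ are local coordinates, so $\nabla A\ne0$ wherever $A$ is defined. The first three conditions on $\mathcal K$ define a fixed compact set on which $A$ is smooth. Hence $A(\mathbf X_0)$ has a bounded density. Given $\mathbf X_0$, Eq. (26) shows that $|\bar{\mathbf Y}|^{-2}$ is an increasing function of $t/T$ with derivative of order one. So $|\bar{\mathbf Y}|$ has a bounded conditional density.

It follows that the pair $(|\bar{\mathbf Y}|,A(\bar{\mathbf Y}))$ has density at most $CT^\beta$. The Jacobian of the map $\mathbf y\mapsto(|\mathbf y|,A(\mathbf y))$ is bounded on the range of $\bar{\mathbf Y}$. It is also non-zero, since the flow conserves $A$ and strictly decreases the norm. The density of $\bar{\mathbf Y}$ is therefore at most $CT^\beta$, and

$$
h(|\bar{\mathbf Y}|)\ge-C,\qquad h(\bar{\mathbf Y})\ge-\beta\log T-C. \tag{28}
$$

### C. Effect of the cold noise

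On a diagonal, the Hessian of $V_g$ has eigenvalues $3(1+g)S/2$ and $(3-g)S/2$. On an axis, they are $3S$ and $gS$. The Hessian is thus positive definite along the limiting directions found above. For $g=1$, the potential is convex everywhere.

The alignment in Eq. (27) is uniform over $\mathcal K$. Hence there are constants $s_0$ and $r>0$ such that, for $s\ge s_0$, $V_g$ is convex on the ball of radius $r|\bar{\mathbf x}(s)|$ around $\bar{\mathbf x}(s)$. For $s\le s_0$, its Hessian is bounded on this ball.

Fix $(\mathbf X_0,t)$. Let $\mathbf e=\mathbf x-\bar{\mathbf x}$, and let $\theta$ be the first time at which $|\mathbf e|=r|\bar{\mathbf x}|$. Before $\theta$, the Itô drift of $|\mathbf e|^2$ is at most $C\mathbf 1_{s\le s_0}|\mathbf e|^2+4\epsilon$. Gronwall's inequality gives

$$
\langle|\mathbf e(\min\{t,\theta\})|^2\rangle\le C\epsilon T=C\sigma^2/T .
$$

Since $|\bar{\mathbf x}(s)|^2\ge c/T$ for $s\le t$, this implies $\Pr(\theta\le t)\le C\sigma^2$. Eq. (8) also gives $\langle|\mathbf e(t)|^2\rangle\le C/T$. Applying the Cauchy-Schwarz inequality separately on $\{\theta>t\}$ and $\{\theta\le t\}$, we obtain

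$$
\langle|\mathbf Y-\bar{\mathbf Y}|\rangle\le C\sigma . \tag{29}
$$

### D. Joint and marginal entropies

Eq. (9) gives $h(\mathbf Y|\mathbf X_0,t)\ge2\log\sigma-C$. Since $\bar{\mathbf Y}$ is a function of $(\mathbf X_0,t)$,

$$
h(\mathbf Y)\ge2\log\sigma+I(\mathbf Y;\bar{\mathbf Y})-C .
$$

By Eqs. (6), (28), and (29), the last mutual information has two lower bounds:

$$
I(\mathbf Y;\bar{\mathbf Y})\ge h(\bar{\mathbf Y})-h(\bar{\mathbf Y}-\mathbf Y)\ge-\beta\log T-2\log\sigma-C,
$$

$$
I(\mathbf Y;\bar{\mathbf Y})\ge h(|\bar{\mathbf Y}|)-h(|\bar{\mathbf Y}|-|\mathbf Y|)\ge-\log\sigma-C .
$$

Set $\omega=\max\{\sigma,T^{-\beta}\}$. Using also $\langle|\mathbf Y|\rangle\le C$, we have

$$
h(\mathbf Y)\ge\log\omega-C,\qquad h(Y_\mu)\le C. \tag{30}
$$

Suppose that $g\le1$, so that $-\log\omega=\ell_g(T)$. Eq. (30) gives $I_G\le\ell_g+C$. For the converse, Eqs. (27) and (29) give $\langle\,\big||Y_1|-|Y_2|\big|\,\rangle\le C\omega$. Allowing $\log2$ for a sign, both $h(Y_1|Y_2)$ and $h(Y_2|Y_1)$ are at most $\log\omega+C$. Hence

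$$
I_G=h(\mathbf Y)-h(Y_1|Y_2)-h(Y_2|Y_1)\ge\ell_g-C .
$$

Suppose instead that $g>1$. We condition further on the sign of $M(\mathbf X_0)$. By Eq. (4), this changes the mutual information by at most $\log2$. Each sign has probability $1/2$ by exchange symmetry, so all the estimates above still hold. If $M>0$, Eqs. (27) and (29) give $\langle|Y_2|\rangle\le C\omega$, and thus $h(Y_2)\le\log\omega+C$. Eq. (30) then bounds the mutual information by a constant. The case $M<0$ is symmetric, so $I_G\le C$, in agreement with $\ell_g=0$.

This proves Eq. (25) and Theorem 2. ∎

### E. Destructive and constructive information interference

As in Ref. [2], define

$$
\Xi=I-I_{\rm env}-I^{\rm int}.
$$

Here $I_{\rm env}$ is the mutual information at $g=0$ in the same environment, and $I^{\rm int}$ is the equilibrium mutual information of $V_g$. By homogeneity, $I^{\rm int}$ is a constant independent of the diffusivity. Theorem 2 therefore gives

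$$
\Xi=\pi_-\left[\ell_g(T_-)-\ell_0(T_-)\right]+o(L). \tag{31}
$$

Fix $\pi_-\in(0,1)$ and let $T_-=\epsilon^{-a}$ with $a>0$. Then $\Xi/(\pi_-L)$ converges, and there are three regimes:

| Coupling | Interference | Non-zero limit for | Extreme value | Attained at |
|---|---|---|---|---|
| $-1<g<0$ | constructive | $0<a<\frac14$ | $-\frac g2$ | $a=\frac{1+g}4$ |
| $0<g<1$ | destructive | $0<a<\frac{1+g}4$ | $-\frac{g}{2(1+g)}$ | $a=\frac14$ |
| $g\ge1$ | destructive | $0<a<\frac12$ | $-\frac14$ | $a=\frac14$ |

The signs agree with those found numerically for slow jumps in Ref. [2], and Eq. (27) explains them in the present regime. A negative coupling speeds up the approach to $|x_1|=|x_2|$, whereas a coupling $0<g<1$ slows it down. For $g\ge1$ the diagonals no longer attract, and the interaction cancels the whole leading term of $I_{\rm env}$.

## VI. CONCLUSIONS

In this work, we determined, up to a bounded term, the largest mutual information that a shared diffusivity can induce between non-interacting particles in traps $x^{2n}$ with $n\ge2$. Two environmental states suffice to reach it. The bound $H_{\rm jumps}$ does not apply at finite rates, because the particles record the age of the current state as well as its identity.

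These results are compatible with those of Ref. [2], where the residence times are sent to infinity before the contrast. They show that the joint limit of slow jumps and large contrast depends on the path. In the quartic trap, $I_{\rm env}$ diverges along $T_\pm=\epsilon^{-a}$ for every $0<a<1/2$. Exceeding $H_{\rm jumps}$ is therefore not, by itself, evidence of an interaction. Exceeding the bound of Eq. (12), in contrast, rules out non-interacting particles in these traps for every environment of the given contrast.

We did not optimize the additive constants, so we have not located the contrast at which $I$ first exceeds one bit. Theorem 2 is also restricted to leading order and to two-state Markov environments. Whether other environments can do better for interacting particles remains open.
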